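# The Exact Range of the Score Decomposition: Arbitrary Data and Arbitrary Elliptic Forward Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For data on a smooth manifold, the score of a diffusion model is a time-independent vector field divided by $t$, plus a bounded remainder. We determine exactly when such a decomposition exists. The data law is any compactly supported probability measure, the forward process is any smooth elliptic SDE, and the singular field is arbitrary. The remainder is bounded if and only if the data have a positive Lipschitz density on finitely many disjoint closed manifolds of bounded mean curvature, measured in the metric of the noise. In that case we bound it with sharp, dimension-free leading constants. We also characterize every intermediate power rate, and show that a sufficiently small multiple of $t^{-1/2}$ already forces the support to be a topological manifold. The usual Lipschitz-Jacobian assumption is not necessary for Brownian noise, but it is exactly the geometric condition needed for all forward processes at once.

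**Keywords:** diffusion model, score decomposition, manifold hypothesis, mean curvature, inverse theorem

## 1 Introduction

A diffusion model generates samples by reversing a noising process, using the score of the noised distribution (Song et al. (2021)). On low-dimensional data this score diverges as the noise vanishes. The standard description of the divergence, for Gaussian noise of variance $s^2$, is

$$\nabla\log p_t(x)=\frac{\pi(x)-x}{s^2}+R_t(x),$$

where $\pi(x)$ is the nearest point of the data manifold.

Theorem 3.1 of Wang (2025) bounds $R_t$ for a $C^1$ density on a manifold with an isometric parametrization whose Jacobian is Lipschitz. It motivates learning the two terms with separate networks. That paper treats drift-free noise and leaves processes with drift open.

In applications the data are not known to lie on a manifold. We therefore ask for which distributions, and for which forward processes, any decomposition of this form exists.

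**Main contributions.**

1. We characterize the compactly supported measures whose score has a bounded non-singular term, and those for which that term is $O(s^{\alpha-1})$, $0<\alpha<1$. We assume no manifold, dimension, density or form of the singular term. All four are consequences.
2. The characterization holds for nonlinear drift and state-dependent noise. The class with bounded remainder depends on the noise covariance, and we identify its intersection over all forward processes.
3. We prove a gap theorem. Unless the support is a finite disjoint union of closed topological manifolds, the remainder is as large as $\varepsilon_D/s$ at arbitrarily small times, whatever the singular term.
4. The leading terms of our bound involve only the mean curvature and the gradient of the log-density, with optimal absolute constants.

**Related works.** Chen et al. (2023) decomposed the score for linear subspaces. Lu et al. (2023), Stanczuk et al. (2024) and Liu et al. (2025) identified the singular term on curved manifolds. Zhang et al. (2026) give decompositions in terms of the reach, and Huang et al. (2026) treat the variance-preserving process.

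For smooth data the limit of the non-singular term is known: it is half the mean curvature vector plus the gradient of the log-density. See Li and Yao (2026) and Chen et al. (2026) for the curvature term, and Sakamoto and Sakamoto (2026) for both terms. Brosse and Dalalyan (2026) obtain two-term expansions on manifolds with corners, and Alieva et al. (2026) study the cut locus. These results start from a regular manifold and use Gaussian transition kernels. We know of no earlier converse for general measures.

The closest inverse results belong to geometric measure theory. David et al. (2001) and Preiss et al. (2009) deduce $C^{1,\beta}$ regularity, outside a singular set, from Hölder control of the masses of balls. David et al. (2021) and Villa (2019) characterize forms of rectifiability through regularized distances and local centers of mass. The dimension is prescribed in these works.

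Our proof borrows the scheme of improvement of flatness by harmonic approximation from De Giorgi and Allard (see Simon (1983)). The linear prototype of our endpoint result is the saturation theorem for the heat semigroup (Butzer and Berens (1967)). We also use Levi's parametrix and the kernel symmetrization familiar from graph Laplacians.

**Outline.** Section 2 fixes the setting. Section 3 states the theorem and its supporting lemmas. Section 4 draws consequences for two-network models, and Section 5 lists open points. Proofs are in the appendices.

**Notations.** We write $s=\sqrt t$. The closed ball of radius $r$ about $0$ is $B_r$, and $\phi_t$ is the density of $\mathcal N(0,tI_D)$. The Gaussian denoiser of a measure $\nu$ is

$$m_t^\nu(x)=x+t\nabla\log(\phi_t*\nu)(x).$$

For a function $F$ on $\mathbb R^d$, $F_t$ denotes its convolution with $\mathcal N(0,tI_d)$. Unless stated otherwise, constants $c,C$ may depend on the SDE and the data, but not on points or scales.

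## 2 Set-up and assumptions

### 2.1 Forward and backward SDEs

The forward process in $\mathbb R^D$ is

$$dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t,\qquad X_0\sim\mu .$$

**Assumption 2.1.** *The coefficients are smooth, $A=\Sigma\Sigma^\top$ is positive definite everywhere, and the process does not explode.*

This includes Brownian motion and the Ornstein–Uhlenbeck process. A scalar noise schedule $\sigma$ is absorbed by using $\int\sigma^2$ as the clock.

Let $g=A^{-1}$. Lengths, distances, volumes and curvatures refer to the Riemannian metric $g$, except in explicit coordinate computations. Write the generator as $\frac12\Delta_g+Z$, where $Z$ is a vector field.

Let $p_t$ and $q_t$ be the densities of $X_t$ with respect to Lebesgue measure and Riemannian volume. Then

$$\partial_tq_t=\tfrac12\Delta_gq_t-\operatorname{div}_g(q_tZ).\tag{2.1}$$

The score is

$$S_t=\operatorname{grad}_g\log q_t=A\big(\nabla\log p_t+\tfrac12\nabla\log\det A\big),$$

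and the backward process has generator $\frac12\Delta_g-Z+S_{T-t}$. When $\Sigma=I$, we have $S_t=\nabla\log p_t$ and $Z=b$. In general the two scores differ by a smooth time-independent affine transformation, so parts (i) and (ii) of Theorem 3.1 apply equally to $\nabla\log p_t$.

### 2.2 Data manifold and distribution

**Assumption 2.2.** *The law $\mu$ is a Borel probability measure with compact support $K$.*

Let $\delta(x)=\operatorname{dist}(x,K)$, and let $\pi(x)$ be any nearest point of $K$. Near $K$, put $V_\pi(x)=\exp_x^{-1}\pi(x)$. For $\Sigma=I$ this is $\pi(x)-x$.

**Definition 2.1.** Let $\omega\ge0$ be a bounded function. The score *decomposes with modulus $\omega$* if there are a vector field $V$ and a time $t_0>0$ such that

$$\Big|S_t(x)-\frac{V(x)}{t}\Big|\le\frac{\omega(s)}{s}\qquad\text{whenever }t\le t_0\text{ and }\delta(x)\le s.\tag{2.2}$$

No regularity is required of $V$. A bounded non-singular term corresponds to $\omega(s)=O(s)$.

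We say that $K$ is a *closed manifold* if it is a finite disjoint union of compact connected embedded manifolds without boundary. The components may have different dimensions, including zero. Densities are taken with respect to the volume of each component.

A closed $C^1$ manifold $M$ has *bounded mean curvature* if there is $H\in L^\infty$ such that

$$\int_M\operatorname{div}_M\xi\,d\mathrm{vol}=-\int_M\langle H,\xi\rangle\,d\mathrm{vol}\tag{2.3}$$

for every smooth ambient vector field $\xi$. For smooth $M$, the field $H$ is the trace of the second fundamental form. Superscripts $\top$ and $\perp$ on vector fields denote tangential and normal parts.

## 3 Score decomposition

**Theorem 3.1 (Score decomposition).** *Let Assumptions 2.1 and 2.2 hold.*

*(i) The score decomposes with bounded remainder if and only if $K$ is a closed $C^1$ manifold of bounded mean curvature and $\mu$ has a positive Lipschitz density $f$.*

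*(ii) For $0<\alpha<1$, the score decomposes with modulus $O(s^\alpha)$ if and only if $K$ is a closed $C^{1,\alpha}$ manifold and $\mu$ has a positive $C^{0,\alpha}$ density.*

*(iii) There is $\varepsilon_D>0$, depending only on $D$, with the following property. If the score decomposes with modulus $\omega\le\varepsilon_D$, then $K$ is a closed topological manifold and $\mu$ is doubling.*

*In (i) and (ii) one may take $V=V_\pi$, and the estimate then holds on $\{\delta\le as\}$ for every fixed $a$.*

*In case (i), put $G=\|\operatorname{grad}_K\log f\|_\infty$ and $\Lambda=\|H\|_\infty$. Fix $\beta\in[2/3,1)$, or $\beta=1$ if $K$ is $C^{1,1}$. For small $t$ and $\delta=\delta(x)\le as$,*

$$\Big|S_t(x)-\frac{V_\pi(x)}t-Z^\perp\Big|\le G+\frac\Lambda2+\sqrt{\frac2\pi}\,\Lambda\,\frac\delta s+C(s+\delta)^2s^{2\beta-3},\tag{3.1}$$

*where $Z^\perp$ is parallel transported from $\pi(x)$ to $x$. For Brownian motion, (3.1) holds whenever $s+\delta\le cs^{1-\beta}$. Moreover, for every forward process,*

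$$\lim_{t\to0}\ \max_K|S_t^\top|=G,\qquad \lim_{t\to0}\ \max_K|(S_t-Z)^\perp|=\frac\Lambda2 .\tag{3.2}$$

The last term of (3.1) tends to zero on $\{\delta\le as\}$. The proof of (3.1) is local: it needs $\mu$ to have the stated form only near $\pi(x)$. For Brownian motion and a Lipschitz Jacobian, it gives

$$|R_t(x)|\le G+\frac\Lambda2+\sqrt{\frac2\pi}\,\Lambda\,\frac\delta s+C\Big(s+\frac{\delta^2}s\Big)\qquad(s+\delta\le c).$$

This covers the setting of Wang (2025).

The proof rests on four lemmas, proved in Appendix A.1. The first says that a score which scales exactly like $1/t$ comes from a plane.

**Lemma 3.1 (Rigidity).** *Let $u_n>0$ solve $\partial_tu_n=L_nu_n$ on $(0,n)\times B_n$. Here $L_n=\frac12A_n^{ij}\partial_{ij}+\text{lower-order terms}$, with coefficients converging in $C^\infty_{\rm loc}(\mathbb R^D)$ to those of $\frac12\Delta$. Put $U^n_t=tA_n\nabla\log u_n(t,\cdot)$. Suppose that*

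$$u_n(1,0)=1,\qquad u_n(4,0)\le2,\qquad U^n_1(0)\to0,$$

*and that $U^n_t-U^n_1\to0$ uniformly on $[1,T]\times B_1$ for every $T$. Then a subsequence of $u_n$ converges in $C^\infty_{\rm loc}((0,\infty)\times\mathbb R^D)$ to*

$$u_Q(t,x)=t^{-(\operatorname{rank}Q)/2}e^{-|Qx|^2/2t}$$

*for some orthogonal projection $Q$.*

The bound $u_n(4,0)\le 2$ is a doubling condition. A general measure is only guaranteed to satisfy it at some small scales and at almost every point. The next lemma propagates it to all points and all small scales.

**Lemma 3.2 (Flatness).** *For every $\eta>0$ there is $\varepsilon=\varepsilon(D,\eta)>0$ such that (2.2) with $\omega\le\varepsilon$ implies the following. The field $V$ vanishes on $K$, and there is $r_1>0$ such that, for all $y\in K$ and $r\le r_1$:*

*(a) $q_{4r^2}(y)\le2q_{r^2}(y)$.*

*(b) In normal coordinates at $y$, there is an orthogonal projection $Q$ with $|V(x)+Qx|\le\eta r$ on $B_r$. Every point of $K\cap B_r$ is within $\eta r$ of $\ker Q$, and every point of $\ker Q\cap B_r$ is within $\eta r$ of $K$.*

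The third lemma turns flatness into a rate.

**Lemma 3.3 (Improvement of flatness).** *There is a constant $C_D$ such that, for every $\theta\in(0,\frac12)$, there are $\kappa_0,C_\theta>0$ with the following property. Let $\nu\neq0$ be a finite measure, $P$ an orthogonal projection, and $\Pi:B_1\to\mathbb R^D$ a map with $\Pi(0)=0$. Put*

$$\kappa=\sup_{B_1}|\Pi-P|,\qquad e=\sup_{[1,4]\times B_1}|m_t^\nu-\Pi| .$$

*If $\kappa\le\kappa_0$, then some orthogonal projection $P'$ satisfies*

$$\theta^{-1}\sup_{B_\theta}|\Pi-P'|\le C_D\theta\kappa+C_\theta e .$$

The last lemma computes the non-singular term on a rough manifold.

**Lemma 3.4 (Expansion).** *Let $0<\beta\le1$. Suppose that near $y$ the measure $\mu$ has a positive $C^{0,\beta}$ density $f$ on a $d$-dimensional $C^{1,\beta}$ manifold $M$. In normal coordinates at $y$, write $M$ as the graph of $F$ over $T_yM=\mathbb R^d$, and put $\ell(z)=\log f(z,F(z))-\log f(y)$. Extend $F$ and $\ell$ to $\mathbb R^d$ by multiplying by a fixed cutoff.*

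*For $x=(0,v)$, put $\lambda=(s+|v|)s^{\beta-1}$. If $|v|\le as$ and $t$ is small, then*

$$S_t(x)+\frac xt-Z^\perp(y)=\Big(\nabla\ell_t(0)+\frac{\nabla(v\cdot F_t)(0)}t,\ \frac{F_t(0)}t\Big)+O\Big(\frac{\lambda^2}s\Big).\tag{3.3}$$

*For Brownian motion it is enough that $\lambda\le c$. The constants are locally uniform in $y$.*

**Sharpness.** By (3.2), the coefficients of $G$ and $\Lambda/2$ are attained by the tangential and normal parts.

For the third term of (3.1), take Brownian motion and the uniform law on a closed $C^{1,1}$ plane curve of curvature at most one, containing two unit circular arcs joined at an inflection point. There $F'(z)=|z|+O(|z|^3)$, so $F_t'(0)=\sqrt{2/\pi}\,s+O(s^3)$. At distance $\delta=\sqrt s$, formula (3.3) gives

$$|R_t|=\sqrt{2/\pi}\;\delta/s+O(1).$$

The constant $\sqrt{2/\pi}$ is therefore optimal.

The product of this curve with a circle is an intrinsically flat surface with the same behavior. Hence the term $\delta/s$ must also be added to the bound printed in Wang (2025), which contains only $\delta^2/s$. The local estimate of $|e^{\theta^\top\mathbf u}-1|$ in that proof omits a factor $s^{-2}$. Boundedness for $\delta=O(s)$ is unaffected.

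The class in (ii) is the same for all forward processes. The class in (i) is not.

**Corollary 3.1 (All forward processes).** *The following are equivalent.*

1. *The remainder can be made bounded for every SDE satisfying Assumption 2.1.*
2. *The remainder can be made bounded for every SDE $dX_t=\Sigma\,dW_t$ with constant invertible $\Sigma$.*
3. *$K$ is a closed $C^{1,1}$ manifold and $\mu$ has a positive Lipschitz density.*

For example, take the uniform law on a closed surface in $\mathbb R^3$ that is smooth except at one point, near which it is the graph of $F(z)=z_1z_2\log\log(1/|z|)$. Both $\Delta F$ and $|DF|^2|D^2F|$ are bounded, so the mean curvature is bounded. However, $D^2F$ is unbounded and the surface has reach zero. The remainder is bounded for isotropic noise. For a suitable constant anisotropic noise it is unbounded for every choice of singular term.

## 4 Consequences for twin networks

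Wang (2025) trains one network on the singular term and another on the remainder. Theorem 3.1 has three consequences for such a scheme.

First, the target of the singular network is essentially forced. If $V$ gives a bounded remainder, compare (2.2) for $V$ and $V_\pi$ at $s=\delta(x)$. This gives $V=V_\pi+O(\delta^2)$.

Second, no other singular target reduces the remainder on the data. Every admissible $V$ vanishes on $K$, so (3.2) applies to all of them. For Brownian motion and a $d$-dimensional component contained in $B_R$, taking $\xi(x)=x$ in (2.3) gives $\Lambda\ge d/R$. The second network must then reach size $d/(2R)-o(1)$.

Third, a support with a boundary or a crossing defeats every time-independent singular field. By (iii), the remainder exceeds $\varepsilon_D/s$ somewhere in $\{\delta\le s\}$ at arbitrarily small times.

## 5 Discussion

A bounded non-singular term is equivalent to a precise form of the manifold hypothesis. Its size is governed by the log-density gradient, the mean curvature and the normal drift.

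Some questions remain. The threshold $\varepsilon_D$ comes from compactness and is not explicit. We do not track the constant in the last term of (3.1). Degenerate noise, for which different directions have different small-time scales, is not covered.

## A Proofs in Section 3

We use the classical facts (F1)–(F5) and Lemma B.1 from Appendix B.

The matrix $Dm_t^\nu$ is the posterior covariance divided by $t$, so it is symmetric and positive semidefinite. Differentiating $\partial_t\log u=\frac12\Delta\log u+\frac12|\nabla\log u|^2$ for $u=\phi_t*\nu$ gives

$$\partial_tm=\tfrac12\Delta m+\tfrac1t\,Dm\,(m-x).\tag{A.1}$$

For $y\in K$ and $r>0$, work in normal coordinates at $y$ and define

$$u(t,x)=\frac{q_{r^2t}(rx)}{q_{r^2}(y)},\qquad U_t(x)=rt\,S_{r^2t}(rx).\tag{A.2}$$

The function $u$ solves a rescaling of (2.1). As $r\to0$, its coefficients converge to those of the heat equation in $C^\infty_{\rm loc}$, uniformly in $y$. For small $r$, condition (2.2) gives

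$$|U_t(x)-V(rx)/r|\le2\sqrt t\,\omega(r\sqrt t)\qquad(x\in B_1,\ 1\le t\le t_0/r^2).\tag{A.3}$$

### A.1 Proofs of the lemmas

**Proof of Lemma 3.1.** Since $u_n(4,0)\le2$, Harnack's inequality bounds $u_n$ locally on $(0,4)\times\mathbb R^D$. A subsequence converges smoothly there to a nonnegative solution $u$ of the heat equation with $u(1,0)=1$. By (F2), $u>0$. Hence $U_1^n$ is bounded on $B_1$. By hypothesis, $\nabla\log u_n$ is then bounded on $[1,T]\times B_1$ for each $T$.

Take $\chi\in C_c^\infty(B_1)$ with $\int\chi=1$. Multiply the equation for $\log u_n$ by $\chi$ and integrate its second-order term by parts. This gives

$$\Big|\frac d{dt}\int\chi\log u_n\,dx\Big|\le C_T\qquad(1\le t\le T).$$

Together with the gradient bound, it yields $u_n(T,0)\le C_T'$. Harnack's inequality and a diagonal argument now extend the convergence to $(0,\infty)\times\mathbb R^D$. By (F2), $u=\phi_t*\nu$ there.

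The map $m=m_t^\nu$ is real analytic in $(t,x)$, and it is independent of $t$ on $(1,\infty)\times B_1$. It is therefore independent of $t$ everywhere. Using (A.1) at two different times gives

$$\Delta m=0,\qquad Dm\,(m-x)=0 .$$

For each vector $\xi$, the function $\xi\cdot Dm\,\xi$ is nonnegative and harmonic on $\mathbb R^D$, so it is constant. Since $m(0)=0$, we obtain $m(x)=Px$ with $P$ symmetric. The second identity gives $P^2=P$.

With $Q=I-P$, we have $\nabla\log u=-Qx/t$. The heat equation and $u(1,0)=1$ then give $u=u_Q$. ∎

**Proof of Lemma 3.2.** Call $r$ *good at $y$* if (a) holds.

*Step 1: good radii exist.* By (B.2), $q_{r^2}(y)\ge cr^{-D}\mu(B_g(y,r))$. By the differentiation theorem for Radon measures, the right side has positive lower limit at $\mu$-almost every $y$. Fix such a point. Every sequence $(2^{-j}r)_{j\ge0}$ contains infinitely many good radii, since otherwise $q_{4^{-j}r^2}(y)\to0$.

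At a small good radius, (F1) gives $|U_1(0)|\le C$. By (A.3), $|V(y)|\le Cr$, and so $V(y)=0$. Thus $|S_t|\le\omega(s)/s$ on a dense subset of $K$, and by continuity on all of $K$. Letting $t\to0$ in (2.2) gives $V=0$ on $K$.

*Step 2: good radii propagate upward.* We claim that there is $\varepsilon(D)>0$ such that, if $\omega\le\varepsilon(D)$, the double of every sufficiently small good radius is good. Here "sufficiently small" is uniform in $y\in K$.

Suppose not. For each $n$ there are then an SDE and a measure with $\omega\le1/n$ for which the implication fails at arbitrarily small radii. Choose a failure $(y_n,r_n)$ with $r_n$ so small that (A.3) holds for $t\le n$ and the rescaled coefficients are within $1/n$ of the heat coefficients in $C^n(B_n)$. Lemma 3.1 applies and gives, along a subsequence,

$$u_n(16,0)/u_n(4,0)\to2^{-\operatorname{rank}Q}\le1 .$$

This contradicts the failure of (a) at $2r_n$.

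The claim and Step 1 give (a) for all $r\le r_1$ at almost every $y$. Continuity extends it to every $y\in K$.

*Step 3: proof of (b).* Suppose (b) fails for a fixed $\eta$, and choose a sequence of failures with $\omega\le1/n$ as in Step 2. By (a), Lemma 3.1 applies. It shows that $V(r_nx)/r_n\to-Qx$ uniformly on $B_1$. This gives the bound on $V$. Since $V=0$ on $K$, it also shows that $K\cap B_{r_n}$ is within $\eta r_n$ of $\ker Q$.

If the remaining assertion fails, then along a subsequence a fixed ball centered at some $x\in\ker Q$ misses $K/r_n$. Over this ball the initial datum of $u_n$ vanishes. Its extension by zero to $t\le0$ is therefore a nonnegative solution across $t=0$. Since $u_n(1,x)$ is bounded, (F1) makes these extensions equicontinuous near $(0,x)$. Hence $u_Q(t,x)\to0$ as $t\to0$. This is impossible, because $u_Q(t,x)\ge1$ for $t\le1$. ∎

**Proof of Lemma 3.3.** Choose $C_D$ so that every harmonic map $w$ on the open unit ball, with $|w|\le1$ and $w(0)=0$, satisfies

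$$|w(x)-Dw(0)x|\le\tfrac12C_D|x|^2\quad\text{on }B_{1/2}.$$

Suppose the lemma fails for some $\theta$. There are then counterexamples with $\kappa_n\to0$ and with $n$ in place of $C_\theta$. Testing $P'=P_n$ shows that $\kappa_n>0$ and $e_n/\kappa_n\to0$. After rotating and passing to a subsequence, we may assume $P_n=P$. Put $Q=I-P$ and

$$w_n=(m_t^{\nu_n}-P)/\kappa_n .$$

Then $|w_n|\le1+o(1)$ on $[1,4]\times B_1$, and (A.1) becomes

$$\partial_tw_n=\tfrac12\Delta w_n+\tfrac1t\big(Pw_n+Dw_n\,(m_t^{\nu_n}-x)\big).$$

The coefficient $m_t^{\nu_n}-x$ converges uniformly to $-Qx$. By (F1), a subsequence of $w_n$ converges locally uniformly in the interior, together with its spatial gradient, to a map $w$.

Since $e_n/\kappa_n\to0$, the map $w$ is also the limit of $(\Pi_n-P)/\kappa_n$. Thus $w$ is independent of time, $|w|\le1$ and $w(0)=0$. The limit equation holds for all $t\in(1,4)$, so it separates into

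$$\Delta w=0,\qquad Pw=Dw\,Qx .$$

The matrix $N=Dw(0)$ is symmetric. Differentiating the second identity at $0$ gives $PN=NQ$, so $PNP=QNQ=0$. Consequently the antisymmetric matrix $\Omega=NP-PN$ satisfies $\Omega P-P\Omega=N$. The matrices

$$P_n'=e^{\kappa_n\Omega}Pe^{-\kappa_n\Omega}=P+\kappa_nN+O(\kappa_n^2)$$

are orthogonal projections, and $(\Pi_n-P_n')/\kappa_n\to w-N$ uniformly on $B_\theta$. Therefore

$$\theta^{-1}\sup_{B_\theta}|\Pi_n-P_n'|\le\big(\tfrac12C_D\theta+o(1)\big)\kappa_n ,$$

a contradiction. ∎

**Proof of Lemma 3.4.** Put $\zeta=Z(y)$, and let $\mu_y$ be as in Lemma B.1. For $|v|\le as$, the Gaussian convolutions in (B.1) are comparable to $s^{d-D}$, and their gradients are $O(s^{d-D-1})$. Also $g(x)=I+O(s^2)$. Lemma B.1 therefore gives

$$S_t(x)=\nabla\log(\phi_t*\mu_y)(x-t\zeta)+O(s)=\frac{\mathbb EY-x}t+\zeta+O(s),\tag{A.4}$$

where the law of $Y$ is proportional to $e^{-|x-Y|^2/2t-\zeta\cdot Y}\mu_y(dY)$. For Brownian motion, (A.4) is exact for every $v$, with $\mu_y=\mu$ and $\zeta=0$.

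Outside a fixed small graph patch, $|Y|$ is bounded below, and $|x-Y|^2-|v|^2\ge|Y|^2/2$ when $|v|$ is small. That region contributes $O(e^{-c/t})$.

On the patch, write $Y=(z,F(z))$. Relative to $\mathcal N(0,tI_d)$, the density of $z$ is proportional to $e^{\psi_1+\psi_2}$, where

$$\psi_1=\ell+\frac{v\cdot F}t-\zeta^\top\!\cdot z,\qquad \psi_2=\log J-\frac{|F|^2}{2t}-\zeta^\perp\!\cdot F .$$

Here $J=1+O(|z|^{2\beta})$ is the volume element. We have $|F|\le C|z|^{1+\beta}$, $|\ell|\le C|z|^\beta$ and $s^\beta\le\lambda$. With $\tau=1+|z|/s$, these give

$$|\psi_1|\le C\lambda\tau^2,\qquad|\psi_2|\le C\lambda^2\tau^4,\qquad\psi_1+\psi_2\le C\lambda\tau^2 .$$

For small $\lambda$ it follows that

$$|e^{\psi_1+\psi_2}-1-\psi_1|\le C\lambda^2\tau^8e^{|z|^2/4t}.$$

Integrate against $\mathcal N(0,tI_d)$, whose expectation we denote by $\mathbb E_0$. The normalizing constant is $1+O(\lambda)$, and

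$$\mathbb Ez=\mathbb E_0[z\psi_1]+O(s\lambda^2),\qquad\mathbb EF=F_t(0)+O(s\lambda^2).$$

Differentiating the Gaussian kernel gives

$$\mathbb E_0[z\psi_1]=t\nabla\ell_t(0)+\nabla(v\cdot F_t)(0)-t\zeta^\top .$$

Substitute into (A.4) and use $s\le\lambda^2/s$. ∎

### A.2 Proof of Theorem 3.1

Steps 1–5 prove necessity and part (iii). After decreasing $t_0$ if needed, Lemma 3.2 applies in each case. Step 6 proves sufficiency and the estimates.

**Step 1: comparison with a Gaussian denoiser.** Iterating Lemma 3.2(a) gives $q_{r^2}(y)\ge cr$. It also gives

$$\mu(B_g(y,Rr))\le CR^{D+1}r^Dq_{r^2}(y)\qquad(R\ge1,\ r\le r_1).\tag{A.5}$$

Indeed, when $Rr$ is small, apply (B.2) at the first radius $2^jr\ge Rr$ and use (a) $j$ times. When $Rr$ is bounded below, use $\mu\le1$ and $q_{r^2}(y)\ge cr$.

Let $\nu=\nu_{y,r}$ be the image of $\mu_y$ under $x\mapsto x/r$, divided by $r^Dq_{r^2}(y)$. Then $\nu(B_R)\le CR^{D+1}$ for $R\ge1$. Lemma B.1 gives

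$$u(t,x)=(\phi_t*\nu)(x-rt\zeta)+O(r^2)\quad\text{on }[1,4]\times B_1,$$

and the same estimate holds for the spatial gradients.

Since $u(1,0)=1$, the growth bound implies $\nu(B_{R_0})\ge c$ for a fixed $R_0$ and all small $r$. Together with (A.5) at $R=2R_0$, this proves that $\mu$ is doubling. It also bounds $\phi_t*\nu$ below on $[1,4]\times B_1$, while the growth bound controls its derivatives. On that set, therefore,

$$\log u=\log(\phi_t*\nu)+O(r),\qquad m_t^\nu(x)=x+U_t(x)+O(r).\tag{A.6}$$

**Step 2: proof of (iii).** Take $\eta$ small in terms of $D$. Compare the estimate $|V+Qx|\le\eta r$ on overlapping balls of comparable small radii. The corresponding projections differ by $O(\eta)$, so they have equal rank. Hence $d=\dim\ker Q$ is independent of small $r$ and locally constant on $K$.

Points with $d=0$ are isolated. The compact piece with $d=D$ is empty, because (b) would fail at its point of largest Euclidean norm. For $0<d<D$, apply (F4) in a small normal chart. Compactness gives finitely many components.

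**Step 3: regularity of the support.** Assume $\omega(s)=O(s^\alpha)$ with $0<\alpha<1$. In normal coordinates at $y$, set

$$\Pi_r(x)=x+V(rx)/r,\qquad\kappa(y,r)=\min_P\sup_{B_1}|\Pi_r-P| ,$$

where $P$ ranges over orthogonal projections. By Lemma 3.2, $\Pi_r(0)=0$ and $\kappa(y,r)\to0$ uniformly in $y$. By (A.3) and (A.6), $|m_t^\nu-\Pi_r|\le Cr^\alpha$ on $[1,4]\times B_1$.

Choose $\theta$ with $C_D\theta\le\theta^\alpha/2$. For small $r$, Lemma 3.3 gives

$$\kappa(y,\theta r)\le\tfrac12\theta^\alpha\kappa(y,r)+Cr^\alpha .$$

Iteration yields $\kappa(y,r)\le Cr^\alpha$. The minimizing projections at comparable radii differ by $O(r^\alpha)$, so they converge at that rate.

Normal coordinates differ from the original coordinates by an affine map and a quadratic error. In the original coordinates we have thus found $g(y)$-orthogonal projections $Q_y$ with

$$|V(x)+Q_y(x-y)|\le C|x-y|^{1+\alpha}\tag{A.7}$$

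for $y\in K$ and $x$ near $y$. Take $x=y'\in K$. Then compare (A.7) for $y$ and $y'$ on the ball of radius $|y-y'|$ about $y'$. This gives

$$|Q_y(y'-y)|\le C|y'-y|^{1+\alpha},\qquad\|Q_y-Q_{y'}\|\le C|y-y'|^\alpha .\tag{A.8}$$

Fix $y_0\in K$. Choose affine coordinates with $y_0=0$ and $g(0)=I$, and put $P_0=I-Q_0$ and $T=\ker Q_0$. By (A.8), for small $\rho$,

$$|Q_0(y-y')|\le\tfrac12|y-y'|\qquad(y,y'\in K\cap B_\rho).$$

So $K\cap B_\rho$ is a graph over a compact set $E\subset T$.

We show that $E$ contains every $z\in T$ with $|z|<\rho/4$. Choose $y\in K\cap B_\rho$ minimizing $|P_0y-z|$. Then $|P_0y|\le2|z|$, so $|y|<\rho$. By Lemma 3.2(b) with $\eta\to0$, and by (A.7), every vector of $\ker Q_y$ is a limit of $(y_r-y)/r$ with $y_r\in K$. For small $\rho$, the map $P_0$ sends $\ker Q_y$ onto $T$. If $P_0y\ne z$, some $y_r$ would therefore project closer to $z$. Hence $P_0y=z$.

The graph is thus defined on a full ball. By (A.8) it is $C^{1,\alpha}$, with tangent spaces $\ker Q_y$.

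**Step 4: regularity of the density.** On a component $M$ of dimension $d$, put

$$\Theta_t=(2\pi t)^{(D-d)/2}q_t .$$

Fix $y\in M$ and let $h=\log\big((\phi_t*\nu)/u_{Q_y}\big)$. Step 3 gives $|\nabla h|\le Cr^\alpha$ on $[1,4]\times B_1$. Moreover,

$$\partial_th=\tfrac12\Delta h+\tfrac12|\nabla h|^2-t^{-1}Q_yx\cdot\nabla h .$$

Testing with a cutoff, as in Lemma 3.1, shows that $h$ oscillates by $O(r^\alpha)$ on this set. By (A.6),

$$|\log\Theta_{r^2t}(y)-\log\Theta_{r^2}(y)|\le Cr^\alpha\qquad(1\le t\le4).$$

Thus $\log\Theta_t$ converges uniformly, with error $O(s^\alpha)$, to a continuous function $\log f$.

We also have $\operatorname{grad}_M\log\Theta_t=S_t^\top=O(s^{\alpha-1})$, because $V=0$ on $M$. Choosing $s$ equal to the distance between two nearby points shows that $\log f\in C^{0,\alpha}$.

To identify $f$, let $k_t$ be the transition density with respect to Riemannian volume, and let $\chi$ be continuous on $M$. By Lemma B.1 for point masses and the $C^1$ regularity of $M$, the function

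$$z\mapsto(2\pi t)^{(D-d)/2}\int_M\chi(x)k_t(z,x)\,d\mathrm{vol}(x)$$

is uniformly bounded on $K$ and converges to $\chi\mathbf 1_M$. Integration against $\mu$ gives $\int_M\chi f\,d\mathrm{vol}=\int_M\chi\,d\mu$. This proves necessity in (ii).

**Step 5: necessity in (i).** Steps 3 and 4 now apply for every $\alpha<1$, and $S_t$ is bounded on $K$. The uniform convergence of $\log\Theta_t$ shows that $\log f$ is Lipschitz, with

$$G\le\liminf_{t\to0}\max_K|S_t^\top| .\tag{A.9}$$

For $y,y'\in M$ within a fixed small distance of each other, write $w=\exp_y^{-1}y'$. Integrating over these $y'$, define

$$H^{(t)}(y)=\frac2t\int w\,\frac{e^{-|w|^2/2t}}{(2\pi t)^{d/2}}\,d\mathrm{vol}(y') .$$

Use the graph coordinates of Lemma 3.4 with $\beta=3/4$. Since $Je^{-|F|^2/2t}=1+O(s^{2\beta}\tau^4)$,

$$H^{(t)}(y)=\big(0,\,2F_t(0)/t\big)+O(s^{1/2}).$$

By (3.3) with $v=0$, it follows that $H^{(t)}=2(S_t-Z)^\perp+o(1)$ uniformly on $M$. In particular $H^{(t)}$ is bounded.

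For a smooth vector field $\xi$, differentiation along the geodesic from $y$ to $y'$ gives

$$\langle\xi(y),\exp_y^{-1}y'\rangle+\langle\xi(y'),\exp_{y'}^{-1}y\rangle=-\langle\nabla_w\xi,w\rangle+O(|w|^3).$$

The scalar kernel in $H^{(t)}$ is symmetric in $y,y'$. Symmetrizing the double integral gives

$$\int_M\langle\xi,H^{(t)}\rangle=-\frac1t\iint\langle\nabla_w\xi,w\rangle\frac{e^{-|w|^2/2t}}{(2\pi t)^{d/2}}+O(s)\longrightarrow-\int_M\operatorname{div}_M\xi .$$

Any weak-* limit of $H^{(t)}$ therefore satisfies (2.3). The mean curvature is bounded, and

$$\Lambda\le2\liminf_{t\to0}\max_K|(S_t-Z)^\perp| .\tag{A.10}$$

**Step 6: sufficiency and the sharp bound.** Use normal coordinates at $y=\pi(x)$. A minimizing geodesic meets $K$ orthogonally, so $x=(0,v)$ with $|v|=\delta$, and $V_\pi(x)=-x$.

In case (ii), apply (3.3) with $\beta=\alpha$. We have

$$\nabla\ell_t(0)=O(s^{\alpha-1}),\qquad DF_t(0)=O(s^\alpha),\qquad F_t(0)=O(s^{1+\alpha}).$$

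The remainder is thus $O(s^{\alpha-1})$ for $\delta\le as$.

In case (i), (F5) shows that $K$ is $C^{1,\beta}$. The area integrand of a graph is

$$\mathcal J(x,p)=\sqrt{\det\Big(\tbinom Ip^{\!\top}g(x)\tbinom Ip\Big)} .$$

Recall that $g=I+O(|x|^2)$ and $\partial g=O(|x|)$. Along the graph of $F$, therefore,

$$\partial_p\mathcal J=DF+O(|DF|^3+|z|^2),\qquad\partial_x\mathcal J=O(|z|),\qquad\mathcal J=1+O(|z|^{2\beta}).$$

Apply (2.3) to vertical variations of the graph. Since $\beta\ge2/3$, we obtain, in distributions,

$$\Delta F=h+\operatorname{div}E,\qquad|h(z)|\le\Lambda+C|z|,\qquad|E(z)|\le C|z|^2 .$$

The terms created by the cutoff are bounded and vanish near $0$, so they can be absorbed in $h$.

Differentiating the Gaussian kernel gives, for $0<u\le1$ and a unit vector $e$,

$$|\Delta F_u(0)|\le\Lambda+C\sqrt u,\qquad|\partial_e\Delta F_u(0)|\le\Lambda\sqrt{\frac2{\pi u}}+C .$$

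Integrate $\partial_uF_u=\frac12\Delta F_u$ from $0$ to $t$, using $F(0)=0$ and $DF(0)=0$. This yields

$$\frac{|F_t(0)|}t\le\frac\Lambda2+Cs,\qquad\frac{|\nabla(v\cdot F_t)(0)|}t\le\sqrt{\frac2\pi}\,\Lambda\,\frac\delta s+C\delta .$$

Similarly $|\nabla\ell(z)|\le G+C|z|$, so $|\nabla\ell_t(0)|\le G+Cs$.

Insert these bounds in (3.3). Since

$$s+\delta\le\lambda^2/s=(s+\delta)^2s^{2\beta-3},$$

we obtain (3.1). Passing from coordinate norms and constant vectors to $g$-norms and parallel transport costs $O(\delta^2)$ when $\delta\le as$, and nothing for Brownian motion.

Finally, take $v=0$ and treat the two components separately. The resulting upper bounds, together with (A.9) and (A.10), prove (3.2). ∎

### A.3 Proof of Corollary 3.1

Suppose statement 3 holds. A closed $C^{1,1}$ manifold has bounded mean curvature in every smooth metric. Its volume elements in two such metrics have a positive Lipschitz ratio. Theorem 3.1(i) gives statement 1, which contains statement 2.

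Suppose statement 2 holds. The case $\Sigma=I$ shows that $K$ is a closed $C^1$ manifold and that $\mu$ has a positive Lipschitz density. Write $K$ locally as the graph of $F$, with $DF(0)=0$. Then $\operatorname{div}\partial_p\mathcal J(DF)$ is bounded, and $\mathcal J$ is uniformly convex for small gradients. Difference quotients give $F\in W^{2,2}_{\rm loc}$.

For a constant metric with induced metric $\gamma$, the mean curvature is then, almost everywhere, the normal part of $(0,\gamma^{ij}\partial_{ij}F)$. Normal projection is locally uniformly injective on vertical vectors. Hence $\gamma^{ij}\partial_{ij}F$ is bounded for every constant metric.

Choose finitely many constant metrics whose matrices $\gamma^{-1}(0)$ form a basis of the symmetric $d\times d$ matrices. By continuity they remain a uniformly independent basis near $0$. Thus $D^2F$ is bounded there, and $F\in C^{1,1}$. ∎

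## B Useful lemmas

We use the following classical results.

**(F1) Harnack and interior estimates** (Aronson (1968); Ladyženskaja et al. (1968)). Consider a uniformly parabolic equation with smooth bounded coefficients on a cylinder over a connected domain. On a compact set of earlier times, a nonnegative solution is bounded by a constant times its value at a given later interior point. Interior derivatives of any solution are controlled by its local $L^1$ norm. The constants depend only on the sets, the ellipticity and bounds on the coefficients and their derivatives. Also, bounded solutions of $\partial_tw=\frac12\Delta w+c\cdot\nabla w+h$, with $c$ and $h$ bounded, satisfy interior Hölder estimates for $w$ and $\nabla w$.

**(F2) Widder's representation** (Aronson (1968)). A nonnegative solution of $\partial_tu=\frac12\Delta u$ on $(0,T)\times\mathbb R^D$ equals $\phi_t*\nu$ for a unique nonnegative measure $\nu$.

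**(F3) Gaussian bounds** (Ladyženskaja et al. (1968), Chapter IV). Suppose a uniformly parabolic equation on $\mathbb R^D$ has coefficients bounded with all their derivatives. Its fundamental solution satisfies $|\nabla_x^jk_t(z,x)|\le Ct^{-j/2}\phi_{Ct}(x-z)$ for $j=0,1$ and $t\le1$.

**(F4) Topological disk theorem** (Reifenberg (1960)). There is $\eta_D>0$ with the following property for $0<d<D$. Suppose a closed set is, in each small ball of radius $r$ centered on it near a given point, within two-sided distance $\eta_Dr$ of a $d$-plane. Then it is a topological $d$-manifold near that point.

**(F5) Allard regularity** (Allard (1972); Simon (1983), Section 24). A $C^1$ submanifold with bounded mean curvature in the sense of (2.3) is $C^{1,\beta}$ for every $\beta<1$. The Riemannian case follows by an isometric embedding of the ambient neighborhood.

Fix a compact set $K$. Choose $r_*>0$ so that normal coordinates are defined on $B_{4r_*}$ at every $y\in K$. For a probability measure $\mu$ carried by $K$, let $\mu_y$ be its restriction to $B_{2r_*}$ in those coordinates.

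**Lemma B.1 (Freezing the coefficients).** *Let $y\in K$ and $\zeta=Z(y)$. For $|x|\le r_*$, $t\le1$ and $j=0,1$,*

$$\big|\nabla^j\big[q_t(x)-(\phi_t*\mu_y)(x-t\zeta)\big]\big|\le Ct^{-j/2}(t+|x|^2)(\phi_{Ct}*\mu_y)(x)+Ce^{-1/(Ct)} .\tag{B.1}$$

*The constant depends only on the SDE and $K$. Consequently, for small $r$,*

$$q_{r^2}(y)\ge cr^{-D}\mu(B_g(y,r)).\tag{B.2}$$

**Proof.** Modify $g$ and $Z$ outside $B_{3r_*}$ so that they equal $I$ and $\zeta$ outside $B_{4r_*}$. Let $k'$ be the modified transition density with respect to the modified volume.

The two processes agree until they leave $B_{3r_*}$. By the exponential martingale inequality, the probability of traveling a fixed distance within time $t$ is at most $Ce^{-1/(Ct)}$. Hence

$$q_t-\int k_t'(z,\cdot)\,d\mu_y(z)$$

has $L^1$ norm at most $Ce^{-1/(Ct)}$ on $B_{3r_*/2}$. It solves (2.1) there. Interior estimates on cylinders of radius $c\sqrt t$ give the same bound in $C^1(B_{r_*})$, with a larger $C$.

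Write the modified forward operator as $L=\frac12g^{ij}\partial_{ij}+c_1\cdot\nabla+c_0$. Its coefficients satisfy

$$|g-I|\le C|x|^2,\qquad|\partial g|+|c_1+\zeta|\le C|x|,\qquad|c_0|\le C .$$

The kernel

$$\Gamma_t(z,x)=(2\pi t)^{-D/2}\exp\big(-|x-z-t\zeta|_{g(z)}^2/2t\big)$$

has the same initial datum as $k'$ and solves $\partial_t\Gamma=\frac12g^{ij}(z)\partial_{ij}\Gamma-\zeta\cdot\nabla\Gamma$. Therefore

$$|(L-\partial_t)\Gamma_t(z,x)|\le C(1+|z|/\sqrt t)\,\phi_{Ct}(x-z).$$

Duhamel's formula and (F3) give

$$|\nabla_x^j(k_t'-\Gamma_t)|\le C\phi_{Ct}(x-z)\int_0^t\frac{1+|z|/\sqrt u}{(t-u)^{j/2}}\,du\le Ct^{-j/2}(t+|z|^2)\,\phi_{Ct}(x-z).$$

Since $|g(z)-I|\le C|z|^2$, the difference $\Gamma_t(z,x)-\phi_t(x-z-t\zeta)$ obeys the same bound. Use $|z|^2\le2|x|^2+2|x-z|^2$, enlarge $C$, and integrate against $\mu_y$. This proves (B.1).

Applied to a point mass at $z$, (B.1) gives $k_t(z,y)\ge ct^{-D/2}$ whenever $\operatorname{dist}(z,y)\le\sqrt t$ and $t$ is small. Integration against $\mu$ gives (B.2). ∎
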